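\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ap}{\mathcal A}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal Signal Duration at High Gain in Saturating\\
Activation Networks and in Linear Networks with Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how sharp a signal can be at large gain $K$, in networks of any size and topology in which the total on rate of each kinase is at most $\alpha$. In nonlinear activating networks with additive inputs and no ultrasensitive step, every transient output, however strong the activation, is asymptotically no more concentrated than a Gaussian of variance $2e\ln K/\alpha^2$. The weakly activated uniform cascade attains this bound, and attaining it requires $(2-o(1))\ln K$ kinases. In stable linear networks with inhibition and a nonnegative impulse response, the duration $\sigma$ can instead remain bounded. Its exact asymptotic trade-off with the signaling time $\tau$ is $4\ln K/(\pi\alpha\tau)+\pi^2/(\alpha\sigma)^2\le1$.
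\end{abstract}

\section{Introduction}

Kinase pathways amplify the signals produced at cell receptors, and in doing so they change their time course. The time course matters: transient and sustained activation of the same kinase can lead to different cell fates~\cite{marshall}. Heinrich, Neel and Rapoport~\cite{hnr} therefore asked whether a pathway can deliver a signal that is both strongly amplified and short.

In their model, the concentration $X_i$ of the active form of kinase $i$ obeys
\begin{equation}\label{hnr}
\dot X_i=\alpha_iX_{i-1}\Bigl(1-\frac{X_i}{X_{\tot,i}}\Bigr)-\beta_iX_i,\qquad i=1,\dots,n,
\end{equation}
where $X_0=R$ is the input, and $\alpha_i,\beta_i$ are the on and off rates. Chaves, Sontag and Dinerstein~\cite{csd} solved the design problem under weak activation, $X_i\ll X_{\tot,i}$, when (\ref{hnr}) becomes linear. For on rates $\alpha$ and gain $K$, the best cascade has equal off rates and about $2\ln K$ steps, and its duration is about $\sqrt{2e\ln K}/\alpha$. The same optimum, a gain of $\sqrt e$ per stage, appears in Elmore's work on electronic amplifiers~\cite{elmore}.

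This leaves open whether $\sqrt{2e\ln K}/\alpha$ is a limit on signaling, or only on linear chains. At high gain, weak activation is the least plausible of the assumptions, and saturation can make the edges of a pulse steeper. Pathways also have branches, feedback and inhibition. In this paper we show that, to leading order at large gain, saturation, crosstalk and positive feedback cannot improve on the linear chain, as long as inputs add and no step is ultrasensitive. Inhibition improves on it by an unbounded factor, and for linear networks without undershoot we determine the best possible improvement.

Earlier work treats related questions. Optimal linear cascades are solved explicitly in~\cite{bdb}, and gains and response times of general linear networks are expanded over walks in~\cite{bao}. Aldous and Shepp~\cite{as} showed that a uniform chain minimizes the relative variance of a Markov passage time when the number of states is fixed. For nonlinear cascades there are results on the induced gain~\cite{sc}, on the steepening of step responses~\cite{any}, on traveling fronts~\cite{jf}, and, by convexity arguments, on the mean output under periodic forcing~\cite{mm}. We are not aware of an earlier sharp bound on duration at given gain for nonlinear networks, or for networks with inhibition.

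Our nonlinear argument borrows the idea of comparing mass concentrations from the theory of diffusion equations~\cite{vazquez}. The linear argument is in the tradition of Bode's gain and bandwidth limits~\cite{bode}, and uses an extremal pulse found by Bohman~\cite{bohman}. It is classical that staggered or feedback stages avoid the loss of bandwidth in a long amplifier~\cite{vw}; the usual maximally flat designs ring, which we do not allow.

Section~\ref{sec-def} defines the nonlinear networks and the measures of their output. Section~\ref{sec-design} solves the design problem for these networks, and Section~\ref{sec-inh} solves it for linear networks with inhibition. Technical lemmas are proved in the Appendices.

\section{Graded networks, signal duration and signal amplitude}\label{sec-def}

We consider networks with input $X_0=R$, output $Y=X_n$, and dynamics
\begin{equation}\label{net}
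\dot X_i=p_i(X_i)\,U_i-q_i(X_i),\qquad
U_i(t)=\sum_{j=0}^n\varphi_{ij}\bigl(X_j(t-t_{ij})\bigr),\qquad i=1,\dots,n.
\end{equation}
Any kinase may activate any other, or itself, with any delay $t_{ij}\ge0$.

\begin{definition}
The network (\ref{net}) is \emph{graded, with on rate $\alpha$}, if:
\begin{itemize}
\item[(G1)] each $\varphi_{ij}$ is nondecreasing on $[0,\infty)$, the ratio $\varphi_{ij}(y)/y$ is nonincreasing, and $0\le\varphi_{ij}(y)\le\alpha_{ij}y$, where $\sum_{j=0}^n\alpha_{ij}\le\alpha$ for every $i$;
\item[(G2)] $p_i$ and $q_i$ are continuous on $[0,X_{\tot,i})$, where $X_{\tot,i}\le\infty$; they satisfy $0<p_i\le1$ and $q_i\ge0$; and $q_i(y)/(y\,p_i(y))$ is nondecreasing.
\end{itemize}
\end{definition}

The drive that holds kinase $i$ at level $y$ is $q_i(y)/p_i(y)$. So the conditions on the two ratios say that doubling a stimulus at most doubles the steady response. They allow any degree of saturation, and they hold for (\ref{hnr}) with $\alpha_i\le\alpha$, for its linearization, and for Michaelis--Menten links $\varphi_{ij}$. They exclude Hill exponents above one and zero-order ultrasensitivity~\cite{gk}. No bound is placed on $n$ or on the off rates.

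Unless limits are shown, integrals are over all times.

\begin{definition}
A \emph{transient response} consists of a bounded input $R\ge0$ with $0<\int R<\infty$, and a locally absolutely continuous solution of (\ref{net}) with $0\le X_i<X_{\tot,i}$ and $\int X_i<\infty$ for all $i$. All signals vanish for $t<0$. Its \emph{gain}, \emph{signaling time}, \emph{duration} and \emph{amplitude} are given by
\[
K=\frac{\int Y}{\int R},\qquad \tau=\frac{\int tY}{\int Y},\qquad
\sigma^2=\frac{\int(t-\tau)^2Y}{\int Y},\qquad \ap=\max_tY(t),
\]
with $\sigma=\infty$ if the second moment diverges.
\end{definition}

The quantities $\tau$ and $\sigma$ are those of~\cite{hnr,csd}. For a linear cascade, $K$ is the internal gain $\|\hat G\|_\infty$ from $R$ to $X_n$; in general it depends on the input. Unlike~\cite{hnr,csd}, we use the actual peak as the amplitude.

\begin{example}\label{ex-unif}
The \emph{uniform cascade} of gain $K>1$ is the linear chain $\dot X_i=\alpha X_{i-1}-\beta X_i$ with $n=\lceil2\ln K\rceil$ and $\beta=\alpha K^{-1/n}$. Its impulse response is $K$ times a gamma density of variance $n/\beta^2\sim2e\ln K/\alpha^2$.
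\end{example}

\section{Network design optimization}\label{sec-design}

The problem is the following.
\begin{itemize}
\item[(P)] Among all graded networks with on rate $\alpha$, and all their transient responses with gain $K$, find the output that is most concentrated in time.
\end{itemize}
We write $\gamma_v$ for the centered Gaussian density of variance $v$, and $|E|$ for Lebesgue measure. The largest mass that $\gamma_v$ gives to a set of measure $L$ is $\erf(L/\sqrt{8v})$.

\begin{theorem}\label{th1}
For every $\eps>0$ there is $K_\eps$, depending only on $\eps$, such that every transient response with gain $K\ge K_\eps$, of every graded network with on rate $\alpha$, has the following properties.
\begin{enumerate}
\item For every measurable set of times $E$,
\[
\frac{\int_EY}{\int Y}\le(1+\eps)\,\erf\Bigl(\frac{\alpha|E|}{4\sqrt{e\ln K}}\Bigr).
\]
\item The duration and the amplitude satisfy
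\[
\sigma^2\ge(1-\eps)\frac{2e\ln K}{\alpha^2},\qquad
\ap\le(1+\eps)\frac{\alpha K}{\sqrt{4\pi e\ln K}}\int R.
\]
\item If $n\le(2-\theta)\ln K$ with $0<\theta<2$, then parts 1 and 2 hold with $\ln K$ replaced by $(1+\theta^2/16)\ln K$.
\end{enumerate}
Conversely, for any fixed input of finite duration, the uniform cascade attains the bounds in parts 1 and 2 asymptotically as $K\to\infty$, with $\eps=0$ and $E$ any interval centered at $\tau$.
\end{theorem}

By part 1, the optimal design does not depend on measuring duration by a variance. The same cascade asymptotically minimizes the time needed to deliver any fixed fraction of the output. Part 3 shows that the length found in~\cite{csd} is needed in the whole class. In particular, positive feedback cannot shorten an asymptotically optimal network by a fixed fraction, once it is counted in the on rate.

\begin{remark}\label{rem-thr}
Some restriction on ultrasensitivity is necessary. Let $\alpha=1$ and drive the uniform cascade with $R=e^{-\beta t}$, so that $X_n$ is a multiple of $t^ne^{-\beta t}$. Choose a level $y_0$ that $X_n$ exceeds for a time $\delta$, and add a step $\dot Y=(X_n-y_0)_+-Y/\delta$. Then $\sigma\le2\delta$, while the new gain is of order $K\delta^4(\ln K)^{-3/2}$ and tends to infinity.
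\end{remark}

The idea of the proof is that a step of gain $g$ spreads a broad pulse at least as much as a diffusion of variance $g^2/\alpha^2$ would, whether or not the step saturates. Moreover
\[
g^2\ge2\sqrt e\,g-e\ge2e\ln g,
\]
with equality at $g=\sqrt e$. The middle expression is linear in $g$, so it can be averaged over the activators of a kinase. A maximum principle over the kinases then takes the place of induction along a chain.

Choose units so that $\alpha=1$ and $\int R=1$, and discard kinases that are never activated. For $0\le i,j\le n$ put
\[
K_j=\int X_j,\qquad x_j=\frac{X_j}{K_j},\qquad g_{ij}=\frac{K_i}{K_j}.
\]
Let $m_j=\max x_j$ for $j\ge1$, and set $m_0=0$ by convention. Let $w_{ij}$ be the fraction of $\int U_i$ contributed by the $j$th term in (\ref{net}), so that $\sum_jw_{ij}=1$.

We assign a target variance $v_j$ to each node. Take $\theta$ as in part 3, or $\theta=0$ if nothing is assumed about $n$, and define
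\[
v_j=2e\ln K_j+\frac{e\theta}2\,\bigl|[0,\ln K_j]\setminus\mathcal I\bigr|,\qquad
\mathcal I=\bigcup_{i\ge1}\Bigl[\ln K_i-\frac12-\frac\theta8,\ \ln K_i\Bigr],
\]
where $[0,\ln K_j]$ is empty if $K_j<1$. Then $v_0=0$, and for $i\ge1$ and all $j$,
\begin{equation}\label{clock}
v_i-v_j\le3e(\ln g_{ij})_+,\qquad v_i-v_j\le2\sqrt e\,g_{ij}-e.
\end{equation}
The first inequality is immediate. For the second, put $z=\ln g_{ij}-\frac12$; then
\[
v_i-v_j\le e+2ez+\tfrac{e\theta}2\bigl(z-\tfrac\theta8\bigr)_+\le e+2ez+ez_+^2\le2e^{1+z}-e.
\]
Since $1-(2-\theta)(\frac12+\frac\theta8)\ge\frac\theta4$, we also have
\begin{equation}\label{vn}
v_n\ge2e\,(1+\theta^2/16)\ln K.
\end{equation}

Theorem~\ref{th1} will follow by solving two problems. In both, the terms $o(1)$ must be uniform over networks, responses and $\theta$.
\begin{itemize}
\item[(P1)] Show that $\int(x_j-\lambda)_+\le\int(\gamma_{v_j}-\lambda)_++o(1)$ as $v_j\to\infty$, uniformly in $j$ and $\lambda>0$.
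\item[(P2)] Show that $m_n\le(1+o(1))/\sqrt{2\pi v_n}$ as $v_n\to\infty$.
\end{itemize}

\subsection{Propagation through one kinase}

The dynamics enter only through the next two lemmas, which are proved in Appendix~\ref{app-step}.

\begin{lemma}\label{lm-spread}
Let $\Phi\ge0$ be convex and $C^1$ on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi'$ bounded. Fix $i\ge1$. Let $\chi,\kappa\ge0$ be bounded Borel functions on $[0,m_i]$, vanishing at $0$, such that
\begin{equation}\label{star}
\Phi(z)\ge\Phi(y)+\bigl(\Phi'(y)+a\chi(y)\bigr)(z-y)-a^2\kappa(y)
\end{equation}
for all $z\ge0$, $0<y\le m_i$ and $|a|\le2$. Then
\[
\sum_jw_{ij}\Bigl[\int\Phi(x_j)-\int\Phi(x_i)\Bigr]\ge
\sum_jw_{ij}\Bigl[2g_{ij}\int_0^{m_i}\chi(y)\,dy-\int\kappa(x_i)\Bigr].
\]
\end{lemma}

\begin{lemma}\label{lm-peak}
For $i\ge1$, we have $m_i\le\sum_jw_{ij}m_j+2/K_i$ and $m_i\le1+2/K_i$.
\end{lemma}

The third lemma gives an opposite inequality at a kinase that touches a barrier.

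\begin{lemma}\label{lm-touch}
For each $\delta\in(0,1)$ there is $T_\delta$ with the following property. Let $T_\delta\le T\le v_i$ and $A\ge T^{-2}$. Let $B$ be a nonincreasing $C^1$ function on $[v_i-\sqrt T,\infty)$ with
\[
|B'(v)+A|\le\delta A/8\qquad\text{for }|v-v_i|\le\sqrt T.
\]
Suppose that the numbers $F_0,\dots,F_n$ satisfy $0\le F_j\le10(1+1/K_j)$, that $F_j\le B(v_j)$ whenever $v_j\ge v_i-\sqrt T$, and that $F_i=B(v_i)$. Then, for every $j$,
\begin{equation}\label{touch}
F_j-F_i<A\bigl[(2\sqrt e+\delta)g_{ij}-(e-\delta)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Write $g=g_{ij}$. If $|v_j-v_i|\le\sqrt T$, the mean value theorem and (\ref{clock}) give $F_j-F_i\le A'(2\sqrt e\,g-e)$ with $|A'-A|\le\delta A/8$. This suffices, because $|2\sqrt e\,g-e|\le4(g+1)$.

If $v_j>v_i+\sqrt T$, then $F_j-F_i\le-A\sqrt T/2<-eA$ for large $T$.

If $v_j<v_i-\sqrt T$, then (\ref{clock}) shows that $g$ and $K_i$ are both at least $e^{\sqrt T/(3e)}$. For large $T$ we get
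$F_j\le10g\,(1/g+1/K_i)<gT^{-2}\le A(2\sqrt e\,g-e)$.
\end{proof}

\subsection{Solving (P1): comparison with a Gaussian}

Put $H(\rho)=\int(\gamma_1-e^\rho)_+$ and $\rho_*=\ln\gamma_1(0)$. The function $H$ decreases from $1$ to $0$ and is $1$-Lipschitz. Its derivative $H'(\rho)=-e^\rho\sqrt{8(\rho_*-\rho)_+}$ is H\"older continuous on $\R$ with exponent $\frac12$, and
\begin{equation}\label{gauss}
|H'|\,(H''-H')=4e^{2\rho}\qquad\text{for }\rho<\rho_*.
\end{equation}

Fix $\delta\in(0,\frac12)$, put $\vartheta=1-\delta$, and define $\rho_0$ by $H(\rho_0)=\vartheta$. Let $\Lambda(z)=1/(1+e^{-kz})$, with $k\ge2/\delta$ so large that
\begin{equation}\label{kchoice}
\int_{-\infty}^{\delta/2}\Lambda'(z)e^z\,dz\ge\vartheta.
\end{equation}
We smooth the function $(y-e^r)_+$ by setting
\[
\Phi_r(y)=\int_0^y\Lambda(\ln z-r)\,dz=y\,\psi(\ln y-r),\qquad J_j(r)=\int\Phi_r(x_j).
\]
Here $\psi(z)=\E(1-e^{Z-z})_+$, where $Z$ has distribution function $\Lambda$. Thus $\psi+\psi'=\Lambda$, and $|\psi(z)-(1-e^{-z})_+|\le\E Z_+=(\ln2)/k$. It follows that $0\le J_j\le1$ and
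\begin{equation}\label{J}
\Bigl|J_j(r)-\int(x_j-e^r)_+\Bigr|\le\frac\delta2,\qquad
J_j''(r)-J_j'(r)=\int x_j\,\Lambda'(\ln x_j-r)\in[0,k].
\end{equation}

Let $\nu=\min(\frac18,\delta e^{2\rho_0}/k)$, and define the barrier
\[
B_r(v)=H\bigl(r+\ln(\vartheta^4\sqrt v)\bigr)+(S/v)^\nu.
\]
We claim that, if $S\ge1$ is large enough in terms of $\delta$ alone, then
\begin{equation}\label{claim1}
J_j(r)\le B_r(v_j)+\delta\qquad\text{for all }r\in\R\text{ and all }j\text{ with }v_j>0.
\end{equation}

Suppose that the supremum $D$ of $J_j(r)-B_r(v_j)$ exceeds $\delta$. Each difference has a negative limit as $r\to\pm\infty$, so $D$ is attained at some pair $(i,r)$. Put
\[
\rho=r+\ln(\vartheta^4\sqrt{v_i}),\qquad P=J_i''(r)-J_i'(r),\qquad
A=-B_r'(v_i)=\frac{|H'(\rho)|+2\nu(S/v_i)^\nu}{2v_i}.
\]
Since $J_i\le1$, we have $v_i>S$ and $\rho>\rho_0$. Since $J_i(r)>\delta$, (\ref{J}) gives $1-e^r/m_i>\delta/2$, and hence $\ln m_i-r>\delta/2$.

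If $\rho<\rho_*$, maximality in $r$ gives $J_i'(r)=H'(\rho)$ and $J_i''(r)\le H''(\rho)$, so $|H'(\rho)|P\le4e^{2\rho}$ by (\ref{gauss}). This last inequality is trivial if $\rho\ge\rho_*$. By the choice of $\nu$,
\begin{equation}\label{AP}
2v_iAP\le4e^{2\rho}+2\nu k\le4e^{2\rho}/\vartheta.
\end{equation}

We apply Lemma~\ref{lm-spread} with $\Phi=\Phi_r$ and
\[
c=\sqrt e\,\vartheta^2A\,e^{-\rho}\sqrt{v_i},\qquad
\chi(y)=c\,\Lambda'(\ln y-r),\qquad
\kappa(y)=\frac{c^2}{2\vartheta}\,y\,\Lambda'(\ln y-r).
\]
Because $\rho>\rho_0$, the quantity $v_iAe^{-\rho}$ is bounded in terms of $\delta$. So $c=O(S^{-1/2})$, and we may assume $1-2ck\ge\vartheta^{1/4}$.

To check (\ref{star}), note that
\[
\Phi''(z)=\frac{k\Phi'(z)(1-\Phi'(z))}z,\qquad
\frac{\Phi'(z)}{1-\Phi'(z)}=(ze^{-r})^k,\qquad \chi=ck\,\Phi'(1-\Phi').
\]
It is enough to test the point $z_*$ where $\Phi'(z_*)=\Phi'(y)+a\chi(y)$, since it minimizes the difference between the two sides of (\ref{star}). For $z$ between $y$ and $z_*$, both $\Phi'$ and $1-\Phi'$ stay within factors $1\pm2ck$ of their values at $y$. Therefore $z/y\le(1-2ck)^{-2}$ and $\Phi''(z)\ge\vartheta\Phi''(y)$. Taylor's formula now gives (\ref{star}), because $\kappa=\chi^2/(2\vartheta\Phi'')$.

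By (\ref{kchoice}) and (\ref{AP}),
\[
2\int_0^{m_i}\chi\ge2ce^r\vartheta=\frac{2\sqrt e}{\vartheta}A,\qquad
\int\kappa(x_i)=\frac{c^2P}{2\vartheta}\le e\vartheta^2A.
\]
Thus, with $F_j=J_j(r)$,
\[
\sum_jw_{ij}(F_j-F_i)\ge\sum_jw_{ij}\,A\bigl[(2\sqrt e+\delta)g_{ij}-(e-\delta)\bigr].
\]
On the other hand, $A\ge\nu v_i^{-9/8}$, while the H\"older continuity of $H'$ gives $|B_r'(v)+A|=O(v_i^{-5/4})$ for $|v-v_i|\le\sqrt{v_i}$. So for large $S$, Lemma~\ref{lm-touch} applies with $T=v_i$ and $B=B_r+D$. Averaging (\ref{touch}) gives a contradiction, and (\ref{claim1}) is proved.

Since $H(\ln(\lambda\sqrt v))=\int(\gamma_v-\lambda)_+$, we conclude from (\ref{J}) and (\ref{claim1}) that
\[
\int(x_j-\lambda)_+\le\int(\gamma_{v_j}-\lambda)_++4|\ln\vartheta|+2\delta+(S/v_j)^\nu.
\]
Letting $v_j\to\infty$ and then $\delta\to0$ solves (P1). \qed

\subsection{Solving (P2): the height of the peak}

An additive error in (P1) leaves room for a tall spike of small mass, which we now exclude. Fix $\delta\in(0,\frac12)$ and put
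\[
\delta_1=\delta^6/512,\qquad \bar v=(1-\delta)v_n,\qquad\lambda=1/\sqrt{2\pi\bar v}.
\]
Take $v_n$ large in terms of $\delta$. Then $\lambda<1$, and by (P1) and Lemma~\ref{lm-peak}, every $j$ with $v_j>\bar v$ satisfies $\int(x_j-\lambda)_+\le\delta_1$ and $m_j\le2$. Define
\[
\Phi(y)=(y-\lambda)_+^2-(y-4)_+^2,\qquad F_j=m_j+\int\Phi(x_j),
\]
\[
B(v)=(1+\delta)\lambda+\frac\delta{\sqrt{v-\bar v}}+\frac C{v-\bar v},
\]
where $C$ is large in terms of $\delta$. The function $\Phi$ is convex with $\Phi'\le8$, so $0\le F_j\le9+2/K_j$ for all $j$. We claim that $F_j\le B(v_j)$ whenever $v_j>\bar v$.

If not, let the largest difference $D>0$ be attained at $i$. Write $T=v_i-\bar v$, $m=m_i$ and $A=-B'(v_i)$. From $B(v_i)<F_i\le(1+\delta_1)m$ and $m\le2$ we obtain
\[
m-\lambda\ge\frac{\delta m}2,\qquad m^2T\ge\frac{\delta^2}4,\qquad mT\ge\frac C2,\qquad
T\ge\frac C4,\qquad \frac1{T^2}\le A\le\frac{2m}T.
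\]
Hence $c=4A/(m-\lambda)^2\le32/(\delta^2mT)\le1$ for large $C$. Take
\[
\chi(y)=c(y-\lambda)_+,\qquad\kappa(y)=c^2(y-\lambda)_+^2/4.
\]
For $y\le\lambda$, (\ref{star}) is convexity. For $\lambda<y\le m$, the point to be tested is $z_*=y+a\chi(y)/2$. It lies in $[\lambda,4]$, where $\Phi$ is quadratic, and (\ref{star}) holds there with equality. Furthermore
\[
2\int_0^m\chi=4A,\qquad
\int\kappa(x_i)\le\frac{c^2m\delta_1}4\le\frac{128\,\delta_1}{\delta^4m^2T}A\le A,\qquad
\frac2{K_i}\le2e^{-T/(3e)}\le A.
\]
Adding Lemmas~\ref{lm-spread} and~\ref{lm-peak} gives
\[
\sum_jw_{ij}(F_j-F_i)\ge\sum_jw_{ij}\,A(4g_{ij}-2).
\]
For large $C$, Lemma~\ref{lm-touch} applies to $B+D$ with $\frac12$ in place of $\delta$. It gives $F_j-F_i<A(4g_{ij}-2)$ for all $j$, a contradiction. Therefore
\[
m_n\le B(v_n)=\frac{1+\delta}{\sqrt{2\pi(1-\delta)v_n}}+\sqrt{\frac\delta{v_n}}+\frac C{\delta v_n}.
\]
Letting $v_n\to\infty$ and then $\delta\to0$ solves (P2). \qed

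\subsection{Proof of Theorem~\ref{th1}}

Let $Q(L)=\erf(L/\sqrt{8v_n})=\inf_{\lambda>0}\,[\lambda L+\int(\gamma_{v_n}-\lambda)_+]$, and fix a small $b>0$. By (P1), $\int_Ex_n\le Q(|E|)+o(1)$. If $|E|\ge b\sqrt{v_n}$, this is $(1+o(1))Q(|E|)$. If $|E|<b\sqrt{v_n}$, then (P2) gives $\int_Ex_n\le m_n|E|\le(1+o(1))e^{b^2/8}Q(|E|)$. So, for any $\eps'>0$ and all large $K$,
\[
\int_Ex_n\le(1+\eps')\,Q(|E|)\qquad\text{for every }E.
\]
If $\sigma<\infty$, applying this to intervals centered at $\tau$ yields
\[
\sigma^2\ge v_n\int_0^\infty2z\,\bigl[1-(1+\eps')\erf(z/\sqrt2)\bigr]_+\,dz,
\]
and the integral tends to $1$ as $\eps'\to0$. Together with $\ap=Km_n$, (P2) and (\ref{vn}), this proves parts 1--3.

For the converse, Stirling's formula shows that the standardized gamma densities of Example~\ref{ex-unif} converge to $\gamma_1$, uniformly and in $L^1$. Convolution with a fixed input does not change this limit, and adds only a constant to the variance. \qed

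\section{Networks with inhibition}\label{sec-inh}

We now let links have either sign, and return to small signals:
\begin{equation}\label{signed}
\dot X_i=\sum_{j=0}^n\alpha_{ij}X_j-\beta_iX_i,\qquad\sum_{j=0}^n|\alpha_{ij}|\le\alpha,\qquad\beta_i\ge0.
\end{equation}
The $X_i$ may be read as deviations from a basal state. Call (\ref{signed}) \emph{admissible} if its eigenvalues have negative real parts and the impulse response $G$ from $R$ to $X_n$ is nonnegative and not identically zero. Nonnegativity excludes undershoot, which could cancel the second moment of a broad signal. The gain is $K=\int G=\|\hat G\|_\infty$, where $\hat G$ is the Laplace transform of $G$. In this section $\tau$ and $\sigma^2$ are the mean and variance of $G/K$; an input adds its own mean and variance to these.

\begin{theorem}\label{th2}
Let $0<\tau_*\le\infty$ and $0<\sigma_*<\infty$.
\begin{enumerate}
\item If a sequence of admissible networks has $K\to\infty$, $\limsup\tau/\ln K\le\tau_*$ and $\limsup\sigma\le\sigma_*$, then
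\begin{equation}\label{law}
\frac4{\pi\alpha\tau_*}+\Bigl(\frac\pi{\alpha\sigma_*}\Bigr)^2\le1.
\end{equation}
Moreover, $\liminf n/\ln K>0$.
\item If (\ref{law}) is strict and $\tau_*<\infty$, then for every large $K$ there is an admissible network with gain $K$, with $\tau\le\tau_*\ln K$ and $\sigma\le\sigma_*$, and with $n=O(\ln K)$. It can be taken to be a chain with equal on rates and equal off rates, together with a direct link of either sign from $R$ to each kinase.
\end{enumerate}
\end{theorem}

Thus the least possible duration tends to $\pi/\alpha$ as the gain tends to infinity. For instance, the uniform cascade has $\tau\sim2\sqrt e\ln K/\alpha$ and unbounded duration. At the same signaling time, inhibition brings the duration down to about $4.01/\alpha$. Feedforward inhibition suffices, and feedback does not enlarge the region (\ref{law}).

We again set $\alpha=1$, and write $\jmath=\sqrt{-1}$. Both parts use Bohman's theorem~\cite{bohman,egr}: \emph{if the characteristic function of a random variable $Z$ vanishes outside $(-\Omega,\Omega)$, then $\E Z^2\ge\pi^2/\Omega^2$, and equality holds for the density proportional to}
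\begin{equation}\label{bohman}
\Bigl(\frac{\cos(\Omega u/2)}{u^2-\pi^2/\Omega^2}\Bigr)^2.
\end{equation}

\subsection{The available bandwidth: proof of part 1 of Theorem~\ref{th2}}

Let $\re s\ge0$ and $|s|>1$, and let $M$ be the largest modulus at $s$ of the transfer functions from $R$ to the kinases. Since $|s+\beta_i|\ge|s|$, (\ref{signed}) gives $M\le\max(1,M)/|s|$, so $M\le1$. Hence, in the closed right half-plane, $|\hat G|\le K$ everywhere and $|\hat G|\le1$ for $|s|\ge1$.

On the right half of the unit disc, the bounded harmonic function $\re\arctan s$ equals $0$ on the diameter and $\pi/4$ on the arc. The maximum principle for bounded functions, with the two corners excepted, gives
\begin{equation}\label{twoconst}
\bigl|\E e^{-s\mathsf T}\bigr|=\frac{|\hat G(s)|}K\le\exp\Bigl(-\frac4\pi\ln K\,\re\arctan s\Bigr)
\end{equation}
in this half-disc, where $\mathsf T$ has density $G/K$. Letting $s\downarrow0$ shows that $\tau\ge\frac4\pi\ln K$. In particular $\tau\to\infty$, and we may define $\Omega=\sqrt{1-4/(\pi\tau_*)}$.

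Along a subsequence, $\mathsf T-\tau$ converges in law to some $Z$ with $\E Z^2\le\sigma_*^2$. For $|\omega|\ge1$ we have $|\E e^{-\jmath\omega Z}|\le\lim1/K=0$. For $\Omega<|\omega|<1$, fix $h>0$ and use (\ref{twoconst}) at $s=h/\tau+\jmath\omega$, where $\re\arctan s\sim h/(\tau(1-\omega^2))$. The variables $e^{-h(\mathsf T-\tau)/\tau}$ are bounded by $e^h$ and tend to $1$ in probability. Therefore
\[
\bigl|\E e^{-\jmath\omega Z}\bigr|=\lim\bigl|\E e^{-s(\mathsf T-\tau)}\bigr|
\le\exp\Bigl[h\Bigl(1-\frac{1-\Omega^2}{1-\omega^2}\Bigr)\Bigr].
\]
The right side tends to $0$ as $h\to\infty$. By continuity, the characteristic function of $Z$ vanishes for $|\omega|\ge\Omega$, and so $\Omega>0$. Bohman's theorem gives $\sigma_*\ge\pi/\Omega$, which is (\ref{law}).

For the length, note that eventually $|\hat G(\jmath\omega)|\ge K(1-\sigma^2\omega^2/2)\ge K/2$ on $[0,1/(2\sigma_*)]$, while $|\hat G(\jmath\omega)|\le1$ on $[1,2]$. The difference between the averages of $\ln|\jmath\omega-z|$ over these two intervals is continuous in $z\in\C$ and vanishes at infinity. Its modulus is thus bounded by a constant $C$ depending only on $\sigma_*$. As $\hat G$ has at most $2n$ zeros and poles, $\ln(K/2)\le2nC$. \qed

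\subsection{An optimal design: proof of part 2 of Theorem~\ref{th2}}

We look for an impulse response that resembles (\ref{bohman}) near the signaling time and has very small derivatives at $t=0$, since these derivatives determine the link strengths. The role of the cosine is played by the regular Coulomb wave function $F$, which solves
\begin{equation}\label{coulomb}
F''(z)+q(z)F(z)=0,\qquad q(z)=1-2\eta/z,\qquad F(0)=0.
\end{equation}
The following properties are proved in Appendix~\ref{app-coulomb}.

\begin{lemma}\label{lm-coulomb}
For $\eta\ge1$, equation (\ref{coulomb}) has an entire solution $F$, real on $\R$, such that, with an absolute constant $C$:
\begin{enumerate}
\item $|F(z)|\le Ce^{-\pi\eta/2}|z|e^{|z|}$ for all $z\in\C$;
\item $1\le F^2+F'^2/q\le1/q$ on $(2\eta,\infty)$;
\item $|F|\le C\eta^{1/3}$ on $[0,\infty)$.
\end{enumerate}
\end{lemma}

Since (\ref{law}) is strict, we can fix $d<\tau_*$ close to $\tau_*$, and a small $\delta>0$, so that
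\[
a=\frac12-7\delta,\qquad q_0=1-\frac2{\pi ad}>0,\qquad\Omega=2a\sqrt{q_0}>\frac\pi{\sigma_*}.
\]
Let $N$ be a large integer, and put $t_0=N/\delta$ and $\eta=t_0/(\pi d)$, so that $q(at_0)=q_0$. Below, constants $C,c>0$ depend only on $d$ and $\delta$.

\emph{Step 1: a decaying wave.} Define
\[
f(z)=F(az)W(z),\qquad W(z)=(ez/t_0)^Ne^{-\delta z}.
\]
The inequality $ey\le e^y$ gives $|W(z)|\le e^{2\delta|z|}$ on $\C$, and $0\le W(t)\le\min(1,2^Ne^{-\delta t/2})$ for $t\ge0$. Also $W(t_0+u)\to1$ locally uniformly for $u\in\C$. By Lemma~\ref{lm-coulomb},
\[
|f(z)|\le Ce^{-\pi\eta/2}e^{(a+3\delta)|z|}\quad(z\in\C),\qquad|f(t)|\le C3^Ne^{-\delta t/2}\quad(t\ge0).
\]

\emph{Step 2: reduction to $O(N)$ kinases.} The Laplace integral $\hat f(s)$ converges for $\re s>-\delta/2$. It is continued to $|s|>a+3\delta$ by the series $\sum_kf^{(k)}(0)s^{-k-1}$. So $\hat f$ is holomorphic and bounded by $C3^N$ on the Riemann sphere outside $\{\re s\le-\delta/4,\ |s|\le a+4\delta\}$. This is a compact subset of the half-disc $\Delta=\{\re s<0,\ |s|<a+5\delta\}$, and
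\begin{equation}\label{inv}
f(z)=\frac1{2\pi\jmath}\oint_{\partial\Delta}e^{sz}\hat f(s)\,ds.
\end{equation}

We use the Bernstein--Walsh theorem~\cite[Section 6.3]{ransford}: \emph{if $E\subset\C$ is compact with connected complement and $O\supset E$ is open, there are $C_1$ and $\varrho<1$ such that every bounded holomorphic $h$ on $O$ is, for each $m$, within $C_1\varrho^m\sup_O|h|$ on $E$ of a polynomial of degree at most $m$.} (That $C_1$ is independent of $h$ follows from the uniform boundedness principle.)

Apply this in the variable $1/(s+\delta)$, with $E$ the image of the complement of $\Delta$. We obtain a polynomial in $1/(s+\delta)$, of degree at most $CN$, that is within $e^{-\pi\eta/2}$ of $\hat f$ on $\partial\Delta$. By symmetry its coefficients can be taken real. Substituting it in (\ref{inv}) gives $f_1(z)=e^{-\delta z}P_1(z)$, with $P_1$ a real polynomial of degree at most $CN$, and
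\[
|f_1(z)-f(z)|\le e^{-\pi\eta/2}\max_{s\in\partial\Delta}|e^{sz}|.
\]
The maximum is at most $e^{|\im z|}$ when $\re z\ge0$, and it is always at most $e^{(a+5\delta)|z|}$. Consequently
\begin{equation}\label{growth}
|f_1(z)|\le Ce^{-\pi\eta/2}e^{(a+5\delta)|z|}\qquad(z\in\C).
\end{equation}
By Lemma~\ref{lm-coulomb} we also have $|f_1(t)|\le CN^{1/3}$ for $t\ge0$, and $|f_1(t)|\le C$ for $t\ge(1-q_0/2)t_0$.

\emph{Step 3: forming the pulse.} By (\ref{coulomb}), part 2 of Lemma~\ref{lm-coulomb}, and continuous dependence for linear equations, there are $M_N\in[1,q_0^{-1/2}]$ and $t_1=t_0+O(1)$ such that
\[
f_1(t_1+u)/M_N\to\cos(\Omega u/2)\qquad\text{locally uniformly for }u\in\C.
\]
So $f_1$ has real zeros $t_\pm=t_1\pm\pi/\Omega+o(1)$. Put
\[
f_2(z)=\frac{f_1(z)}{(z-t_-)(z-t_+)},\qquad f_2(z)^2=e^{-2\delta z}P(z).
\]
Then $P$ is a polynomial of degree at most $CN$, nonnegative on $\R$, and $f_2(t_1+u)^2/M_N^2$ converges to (\ref{bohman}) locally uniformly.

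The moments $M_N^{-2}\int_0^\infty(t-t_1)^kf_2^2\,dt$, for $k=0,1,2$, also converge to those of (\ref{bohman}). Indeed, for $t\ge(1-q_0/2)t_0$ we have the dominating bound $|f_2(t)|\le C/(1+(t-t_1)^2)$, and earlier times contribute $O(N\cdot N^{2/3}\cdot N^{-2})$. Thus the pulse $f_2^2$ on $[0,\infty)$ has mass at least $c$, mean $t_0+O(1)$, and standard deviation $\pi/\Omega+o(1)$.

\emph{Step 4: the network.} The bound (\ref{growth}) also holds for $f_2$ with a larger constant; near $t_\pm$, use the maximum principle on a disc of fixed radius about $t_1$. Hence $|P(z)|\le Ce^{-\pi\eta}e^{(1-2\delta)|z|}$, and Cauchy's estimates give
\[
|P^{(k)}(0)|\le Ce^{-\pi\eta}(k+1)(1-2\delta)^k\le Ce^{-\pi\eta}(1-\delta)^k.
\]
Take $n=1+\deg P$, and for $\mu>0$ consider
\[
\dot X_1=b_1R-2\delta X_1,\qquad\dot X_i=(1-\delta)X_{i-1}+b_iR-2\delta X_i\quad(i\ge2),\qquad
b_{n-k}=\frac{\mu P^{(k)}(0)}{(1-\delta)^k}.
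\]
This network is stable, and its impulse response is
\[
G(t)=e^{-2\delta t}\sum_{k=0}^{n-1}b_{n-k}\frac{(1-\delta)^kt^k}{k!}=\mu f_2(t)^2\ge0.
\]
If $\mu\le\delta e^{\pi\eta}/C$, then $|b_i|\le\delta$ for all $i$, and the network is admissible. So every gain $K\le ce^{\pi\eta}$ is attained. Given a large $K$, choose the least $N$ for which this inequality holds. Then $\pi\eta=\ln K+O(1)$, and therefore
\[
n=O(\ln K),\qquad\tau=d\ln K+O(1)\le\tau_*\ln K,\qquad\sigma=\pi/\Omega+o(1)\le\sigma_*.
\]
This completes the proof. \qed

\section{Conclusions}

At large gain, the design obtained in~\cite{csd} for weakly activated chains is optimal among all graded networks, for duration, for peak amplitude, and for every fraction of the delivered signal. Its length, about $2\ln K$, is also necessary. A pathway with the same on rates that does substantially better must use a mechanism outside this class, such as ultrasensitivity, nonadditive integration of inputs, or inhibition.

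These mechanisms do not have the same power. A threshold removes the lower bound on duration altogether (Remark~\ref{rem-thr}). Linear inhibition without undershoot lowers it to $\pi/\alpha$, at the cost in signaling time given by (\ref{law}).

Both theorems are asymptotic. We have not estimated $K_\eps$, and we do not claim that the uniform cascade is exactly optimal among graded networks at moderate gain. The designs of Theorem~\ref{th2} rely on cancellation between activating and inhibiting links, and their sensitivity to noise and to errors in the rates is not addressed here.

\appendix

\section{Estimates for a single kinase}\label{app-step}

Fix $i\ge1$ and drop it from the notation. Since $\dot X\le U$, where $U$ and $X\ge0$ are integrable, $\dot X$ is integrable and $X(t)\to0$. So $X$ attains its maximum, and $p(X(t))$ is bounded away from zero. By the chain rule,
\begin{equation}\label{exact}
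\int h(x)\,\dot x\,dt=0\qquad\text{for every bounded Borel function }h.
\end{equation}
Put $u=U/\int U$ and $g=K_i/\int U$. Then (\ref{net}) becomes
\begin{equation}\label{step}
u=x\,\zeta(x)+g\,\frac{\dot x}{p(K_ix)},\qquad\zeta(y)=\frac{g\,q(K_iy)}{K_iy\,p(K_iy)}.
\end{equation}
By (G2), $\zeta$ is nondecreasing and bounded on $(0,m]$. By (\ref{exact}), $\int x\zeta(x)=1$.

We can also write $u=\sum_jw_{ij}z_j$, where $z_j$ is the $j$th term of $U$ normalized to unit mass; terms of mass zero are omitted. By (G1),
\begin{equation}\label{weights}
w_{ij}\,g_{ij}\le\alpha_{ij}\,g,\qquad\text{and so}\qquad\sum_jw_{ij}g_{ij}\le g.
\end{equation}
Up to a time shift, $z_j=\varphi(x_j)$, with $\varphi(y)$ nondecreasing and $\varphi(y)/y$ nonincreasing.

Recall Chebyshev's inequality: two nondecreasing functions of one random variable have nonnegative covariance. Applied under the probability measure $x_j\,dt$, it gives
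\begin{equation}\label{link}
\int\Phi(x_j)-\int\Phi(z_j)\ge\int x_j\,\Phi'(\varphi(x_j))\Bigl(1-\frac{\varphi(x_j)}{x_j}\Bigr)\ge0
\end{equation}
for $\Phi$ as in Lemma~\ref{lm-spread}. Moreover $z_j\le\varphi(m_j)\le m_j$ for $j\ge1$, because $\varphi(y)/y$ has mean $1$ under this measure and is smallest at $y=m_j$.

\begin{proof}[Proof of Lemma~\ref{lm-spread}]
Let $\E$ denote expectation under $x(t)\,dt$, and on $\{x>0\}$ define
\[
a(t)=\sgn\dot x(t)-\E[\sgn\dot x\mid x].
\]
Then $|a|\le2$, $\E[a\mid x]=0$ and $\E[a^2\mid x]\le1$. Use (\ref{star}) with $z=u(t)$, $y=x(t)$ and $a=a(t)$, and integrate over $\{x>0\}$. There are three terms to estimate. By (\ref{step}), (\ref{exact}) and Chebyshev's inequality,
\[
\int\Phi'(x)(u-x)=\E\bigl[\Phi'(x)(\zeta(x)-1)\bigr]\ge0.
\]
Next,
\[
\int a\chi(x)(u-x)=\E\bigl[a\chi(x)(\zeta(x)-1)\bigr]+g\int\frac{a\chi(x)\,\dot x}{p(K_ix)}
=g\int\frac{\chi(x)|\dot x|}{p(K_ix)}\ge2g\int_0^m\chi.
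\]
Here the expectation vanishes because $\E[a\mid x]=0$, and the conditional mean in $a$ drops out of the integral by (\ref{exact}). The last step holds because $p\le1$ and $x$ goes from $0$ to $m$ and back. Finally, $\int a^2\kappa(x)=\E[a^2\kappa(x)/x]\le\int\kappa(x)$. Together,
\[
\int\Phi(u)\ge\int\Phi(x)+2g\int_0^m\chi-\int\kappa(x).
\]
Convexity and (\ref{link}) give $\int\Phi(u)\le\sum_jw_{ij}\int\Phi(x_j)$, and (\ref{weights}) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm-peak}]
From $\dot X\le U$ we have $gm\le1$. We first show that, for $\lambda\ge0$ and $h=\int(u-\lambda)_+$,
\begin{equation}\label{pk}
m\le\lambda+2h/g.
\end{equation}
This is clear if $\lambda=0$. Let $V(y)=y\zeta(y)$, a continuous nondecreasing function with $V(0)=0$. If $V(m)\le\lambda$, then $m\le\lambda$, since $\zeta(m)\ge1$.

Otherwise let $y_0\in(0,m)$ be the largest solution of $V(y_0)=\lambda$. Integrate $u-\lambda$ using (\ref{step}), first over the last passage of $x$ from $y_0$ to a point of maximum, and then over all of $\{x>y_0\}$. This gives
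\[
g(m-y_0)\le h,\qquad\int(V(x)-\lambda)_+\le h.
\]
Since $\int V(x)=1$ and $\min(V(y),\lambda)\le\lambda y/y_0$, the second inequality implies $1-h\le\lambda/y_0$. So $y_0\le\lambda+hy_0\le\lambda+h/g$, and (\ref{pk}) follows.

Now take $\lambda=\sum_{j\ge1}w_{ij}m_j$. Then $h\le w_{i0}\le\alpha_{i0}g/K_i$, and we obtain
\begin{equation}\label{pk2}
m_i\le\sum_{j\ge1}w_{ij}m_j+2\alpha_{i0}/K_i,
\end{equation}
which gives the first assertion. For the second, suppose that $D=\max_{j\ge1}K_j(m_j-1)>2$, with the maximum attained at $i$. Then $m_i>1$, so $g<1$. By (\ref{pk2}) and (\ref{weights}),
\[
D\le D\sum_{j\ge1}w_{ij}g_{ij}+2\alpha_{i0}\le gD\sum_{j\ge1}\alpha_{ij}+2\alpha_{i0}\le\max(gD,2)<D,
\]
a contradiction.
\end{proof}

\section{Properties of the function $F$}\label{app-coulomb}

We quote one classical fact~\cite[Sections 33.2, 33.5, 33.10]{dlmf}. The solution of (\ref{coulomb}) with
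\[
F'(0)=C_\eta=\sqrt{2\pi\eta/(e^{2\pi\eta}-1)}
\]
satisfies $F(z)=\sin(z-\eta\ln2z+\text{const})+o(1)$ as $z\to+\infty$.

\begin{proof}[Proof of Lemma~\ref{lm-coulomb}]
For $|s|>1$ let $\phi(s)=e^{2\eta\arctan(1/s)}$, so that $(s^2+1)\phi'=-2\eta\phi$ and $|\phi|\le e^{\pi\eta/2}$. For any $r>1$,
\[
F(z)=\frac{C_\eta z}{2\eta}\cdot\frac1{2\pi\jmath}\oint_{|s|=r}e^{sz}\phi(s)\,ds.
\]
Indeed, integration by parts shows that the right side solves (\ref{coulomb}), and its derivative at $0$ is $C_\eta$. Letting $r\downarrow1$ and using $C_\eta\le3\sqrt\eta\,e^{-\pi\eta}$ proves part 1.

On $(2\eta,\infty)$ put $\mathcal E=F'^2+qF^2$. Then $\mathcal E'=q'F^2\ge0$ and $(\mathcal E/q)'=-q'F'^2/q^2\le0$. The two functions have a common limit at infinity, which is $1$ by the asymptotics of $F$. Hence $q\le\mathcal E\le1$, which is part 2.

In particular, $F^2\le1/q=O(\eta^{2/3})$ on $[2\eta+\eta^{1/3},\infty)$, and $|F'|\le1$ on $[2\eta,\infty)$. On $(0,2\eta]$ we have $q\le0$, so $F$ is positive and increasing there. These three facts give part 3.
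\end{proof}

\end{document}
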